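\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,framed}
\setenumerate{label=(\alph*)}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Bo}{\mathbf B}
\newcommand{\Ro}{\mathbf R}
\newcommand{\Uo}{\mathbf U}
\newcommand{\Vo}{\mathbf V}
\newcommand{\Ub}{\bar{\mathbf U}}
\newcommand{\Soft}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
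\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Instance optimal regularization of inverse problems\\ by envelope frame thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frikel and Haltmeier proved that soft-thresholding in a diagonal frame decomposition (DFD) converges for solutions with summable frame coefficients, and converges linearly for sparse ones. We strengthen this result by choosing the thresholds from the data, as the upper envelope of all power laws that pass a discrepancy test. The resulting direct method needs only the noise level, is continuous, and converges for every solution. At every solution and every noise level, its error is at most a constant times the worst-case error of an ideal shrinkage oracle. After a clipping step, one reconstruction satisfies this bound simultaneously in all $\ell^p$-norms, $0<p\le\infty$, weighted by a power of the quasi-singular values. No logarithmic factor is lost, and the data norm is the only exception. We prove matching lower bounds for Riesz bases and for a class of redundant frames, and we show that no method can remove the exception.
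\end{abstract}

\section{Introduction}

Let $\Ao\colon\X\to\Y$ be a bounded linear operator between real or complex Hilbert spaces. We want to recover $x\in\X$ from data
\begin{equation}\label{eq:ip}
 y^\delta\in\Y \quad\text{with}\quad \norm{y^\delta-\Ao x}\le\delta ,
\end{equation}
where the noise level $\delta>0$ is known. When $\Ao$ has no bounded inverse, this calls for regularization \cite{EHN}. A diagonal frame decomposition (DFD), such as the wavelet-vaguelette or the biorthogonal curvelet decomposition \cite{WVD,CD}, turns \eqref{eq:ip} into a diagonal problem for frame coefficients. That problem can be stabilized by the following operation.

\begin{definition}[Soft-thresholding]
For a family $c=(c_\la)_{\la\in\La}$ of scalars and thresholds $t\in[0,\infty]^\La$, put
$\Soft_t(c)\coloneqq(\sign(c_\la)(\abs{c_\la}-t_\la)_+)_{\la\in\La}$.
\end{definition}

The main theorems of Frikel and Haltmeier \cite{FH} state that DFD soft-thresholding is stable, converges if the coefficients of $x$ lie in a weighted $\ell^1$-space, and has error $O(\delta)$ if only finitely many of them are nonzero. Later work gave rates for linear DFD filters under source conditions \cite{EFLSH,HRW,TMTK}, convergence for general nonlinear filters \cite{EH}, and Bregman distance estimates for weakly convex filters \cite{ESH}. The closest quantitative results are those of Miller and Hohage \cite{MH}; see also \cite{BFH,RBHL}. For $\ell^1$-regularization with a given weight sequence, they obtain minimax rates on weak sequence spaces. Both the source sets and the error norms are tied to the chosen weights.

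In this paper we show that the weights need not be chosen at all. We apply the discrepancy principle to every power weight and threshold at the pointwise supremum of the results. Our main result, Theorem~\ref{thm:main}, bounds the error of this rule by a local modulus of continuity, for every $x$ and in a two-parameter scale of norms at once. For wavelets, these are the Besov sequence norms $b^r_{p,p}$. The consequences are as follows.
\begin{itemize}
\item Convergence holds for every $x\in\X$. The linear rate holds whenever the quasi-singular values are bounded below on the support of the coefficients, with a constant independent of the size of that support.
\item The rates of \cite{EFLSH}, and those of \cite{MH} for all power weights, are attained by one reconstruction in all norms of the scale other than the data norm.
\item For Riesz bases, no shrinkage rule has a worst-case error that is smaller by more than a constant factor at any single $x$, even if it is tuned to $x$ and to the norm. For a class of redundant frames, the rule is order optimal among all methods on every solid set.
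\end{itemize}
Example~\ref{ex:fixed} shows that the gain over the estimator of \cite{FH} can be a power of $\delta$.

Several ideas come from earlier work. Simultaneous optimality of soft-thresholding over solid classes and many losses is due to Donoho \cite{Don} and to Donoho, Johnstone, Kerkyacharian and Picard \cite{DJKP}. Their deterministic model bounds the noise in $\ell^\infty$, so that one constant threshold suffices, whereas \eqref{eq:ip} bounds it in $\ell^2$. In Hilbert norms, oracle inequalities for parameter choices in linear methods are well known \cite{RH,BHR}, and the case $p=2$ of our estimate, taken alone, is of that kind. Truncating large coefficients in order to adapt to several losses was proposed by Schmidt-Hieber \cite{SH} for nonparametric regression. Our envelopes are modeled on Tukey's depth regions \cite{Tuk} and on cap coverings of convex bodies \cite{BL}. To our knowledge, the envelope rule and the simultaneous pointwise estimate for the noise model \eqref{eq:ip} are new.

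\subsection*{Outline}

Section~\ref{sec:dfd} introduces the DFD, the error norms and the local modulus. Section~\ref{sec:fixed} recalls the results for fixed filters and illustrates their limitations. Section~\ref{sec:env} defines envelope thresholding and proves the error estimate, convergence, rates and lower bounds.

\section{Diagonal frame decomposition}\label{sec:dfd}

The index set $\La$ is countable. Products, powers, minima and inequalities of families are understood entrywise, $\one_S$ is the indicator of $S\subseteq\La$, and $\norm{\cdot}_p$ is the (quasi-)norm of $\ell^p(\La)$.

\subsection{Formal definition}

\begin{definition}[DFD, \cite{FH}]
A DFD of $\Ao$ consists of a frame $(u_\la)_{\la\in\La}$ of $\X$, a frame $(v_\la)_{\la\in\La}$ of $\overline{\ran\Ao}$, and quasi-singular values $\kappa_\la>0$ such that $\Ao^*v_\la=\kappa_\la u_\la$ for all $\la$.
\end{definition}

We write $\Uo$ and $\Vo$ for the synthesis operators of the two frames, and $\Ub$ for that of a dual frame $(\bar u_\la)_\la$ of $(u_\la)_\la$. Thus
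\begin{equation}\label{eq:dfd}
 \Ub\Uo^*x=x,\qquad \Vo^*\Ao x=\kappa\,\Uo^*x\qquad(x\in\X).
\end{equation}
For $x$ and $y^\delta$ as in \eqref{eq:ip} we always use the notation
\[
 \xi\coloneqq\Uo^*x,\qquad \eta\coloneqq\kappa\xi,\qquad c\coloneqq\Vo^*y^\delta,\qquad \eps\coloneqq\norm{\Vo}\,\delta .
\]
Then $\xi,\eta,c\in\ell^2(\La)$ and $\norm{c-\eta}_2\le\eps$.

\subsection{Error norms and the local modulus}

For $0<p\le\infty$ and $s\in\R$ let
\[
 \norm{h}_{p,s}\coloneqq\norm{\kappa^{-s}h}_p\in[0,\infty].
\]
The pair $(p,s)=(2,0)$ corresponds to the norm of $\X$, and $(2,-1)$ corresponds to the \emph{data norm} $\norm{\Ao(\cdot)}$. For wavelets in dimension $n$ with $\kappa_\la=2^{-\beta i}$ on scale $i$, we get the sequence norm $b^r_{p,p}$ with $r=\beta s-n/2+n/p$.

\begin{definition}[Local modulus]
We set
\[
 \omega_{p,s}(\xi,\eps)\coloneqq\sup\{\norm{h}_{p,s} : \abs h\le\abs\xi,\ \norm{\kappa h}_2\le\eps\}.
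\]
\end{definition}

To interpret this quantity, consider an oracle that knows $\xi$ but may only shrink the data, so that its output $\hat\xi$ obeys $\abs{\hat\xi}\le\abs c/\kappa$. Its smallest possible entrywise error is $(\abs\xi-\abs c/\kappa)_+$. The supremum of the norm of this error over $\norm{c-\eta}_2\le\eps$ is exactly $\omega_{p,s}(\xi,\eps)$.

By scaling, $\omega_{p,s}(\xi,m\eps)\le m\,\omega_{p,s}(\xi,\eps)$ for $m\ge1$. By monotone convergence, the supremum may be restricted to finitely supported $h$.

\subsection{A model for the Radon transform}

\begin{example}[Model operator]\label{ex:model}
Let $\La$ be the disjoint union of sets $\La_j$, $j\ge0$, with $16^j$ elements, and let $\kappa_\la=2^{-j}$ on $\La_j$. On $\X=\Y=\ell^2(\La)$ put $\Ao x=\kappa x$ and $u_\la=v_\la=\bar u_\la=e_\la$. The number of coefficients grows like $\kappa^{-4}$, as in the wavelet-vaguelette decomposition of the planar Radon transform \cite{WVD}.
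\end{example}

\section{Regularization with fixed filters}\label{sec:fixed}

For weights $d$ with $\inf_\la d_\la>0$, the estimator of Frikel and Haltmeier is
\begin{equation}\label{eq:FH}
 \Bo^{\rm DFD}_\alpha(y)=\Ub\bigl(\kappa^{-1}\Soft_{\alpha d/\kappa}(\Vo^*y)\bigr).
\end{equation}

\begin{proposition}[Convergence and rates for fixed weights]\label{prop:FH}
The map $\Bo^{\rm DFD}_\alpha$ is well defined and continuous. If $\norm{d\xi}_1<\infty$, $\alpha\to0$ and $\delta^2/\alpha\to0$, then $\Bo^{\rm DFD}_\alpha(y^\delta)\to x$. If $\xi$ has finite support and $\alpha$ is proportional to $\delta$, then the error is $O(\delta)$.
\end{proposition}

\begin{proof}
See \cite[Theorems 4.3 and 4.4]{FH}.
\end{proof}

Both \eqref{eq:FH} and linear filters can fall far short of the local modulus, whatever the parameter choice.

\begin{example}[Limitations of fixed filters]\label{ex:fixed}
Take the model operator.
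\begin{enumerate}
\item Let $d=1$ and $x_\la=2^{-5j}$ on $\La_j$, so that $x\in\ell^1(\La)$. Let $m\ge1$, $\delta=2^{-5m}$ and $y^\delta=\Ao x+\delta e_\mu$ with $\mu\in\La_{2m}$. The estimator \eqref{eq:FH} thresholds $y^\delta/\kappa$ at $\alpha4^j$ on $\La_j$. If $\alpha\ge2^{-7m}/2$, its error on $\La_m$ has norm at least $2^{-3m}/2$. Otherwise its error at $\mu$ is at least $2^{-3m}/2$. Hence
\[
 \inf_{\alpha>0}\norm{\Bo^{\rm DFD}_\alpha(y^\delta)-x}\ge\tfrac12\delta^{3/5}.
\]
For the same $x$, Theorem~\ref{thm:rates}(a) below gives the rate $\delta^{3/4}$.
\item Let $j\ge1$, $\mu\in\La_j$ and $x=8^j\delta e_\mu$. Let the noise equal $4^{-j}\delta$ on $\La_j\setminus\{\mu\}$ and zero elsewhere. A linear filter multiplies $y^\delta/\kappa$ on $\La_j$ by one number $\phi$. Its $\ell^1$-error is therefore at least $\abs{1-\phi}8^j\delta+\abs\phi(16^j-1)2^{-j}\delta\ge8^j\delta/2$, whereas $\omega_{1,0}(x,\delta)=2^j\delta$.
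\end{enumerate}
\end{example}

\section{Regularization via envelope thresholding}\label{sec:env}

The upper bounds of this section require only the following.

\begin{framed}
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
\item $\Ao\colon\X\to\Y$ is bounded, linear and nonzero.
\item $(u_\la,v_\la,\kappa_\la)_\la$ is a DFD of $\Ao$, and $(\bar u_\la)_\la$ is any dual frame of $(u_\la)_\la$.
\end{enumerate}
\end{framed}

\subsection{Envelope soft-thresholding}

The \emph{level} of $\la$ is the integer $j(\la)$ with $2^{j(\la)}\le1/\kappa_\la<2^{j(\la)+1}$. We write $k_\la\coloneqq2^{j(\la)}$ and $\La_j\coloneqq\{\la:j(\la)=j\}$. A \emph{profile} is a family $\alpha k^a$ with $\alpha>0$ and $a\in\R$.

\begin{definition}[Envelope thresholding]\label{def:env}
For $y\in\Y$ and $\delta>0$ put $c=\Vo^*y$, $\eps=\norm\Vo\delta$ and $\tilde c\coloneqq\min(\abs c,3\eps)$. Define entrywise
\begin{align}
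 t&\coloneqq\sup\{f : f\text{ is a profile and }\norm{\min(\abs c,f)}_2\le2\eps\},\label{eq:t}\\
 T&\coloneqq\inf\{f : f\text{ is a profile and }\norm{(\tilde c-f)_+}_2\le2\eps\}.\label{eq:T}
\end{align}
The \emph{plain} rule is $\hat\eta\coloneqq\Soft_t(c)$, and the \emph{clipped} rule is $\hat\eta\coloneqq\Soft_{\max(t,\,\tilde c-4T)}(c)$. For either rule we set
\[
 \hat\xi\coloneqq\hat\eta/\kappa,\qquad \Bo_\delta(y)\coloneqq\Ub\hat\xi .
\]
\end{definition}

Both sets of profiles are nonempty by dominated convergence. If $\norm c_2\le2\eps$, then $t=\infty$ and $\hat\eta=0$.

Since $\min(\abs c,f)=\abs{c-\Soft_f(c)}$, the condition in \eqref{eq:t} is a discrepancy test. The plain rule is thus the estimator \eqref{eq:FH} with the a posteriori weights $\alpha d=\kappa t$, which may be infinite. The clipped rule in addition caps the output at $4T$ wherever $\abs c\le3\eps$. Both rules apply $\Vo^*$ and $\Ub$ once, and all other operations act on the coefficients.

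The total residual $\norm{c-\hat\eta}_2$ can be much larger than $\eps$. The next two lemmas show that it is nevertheless $O(\eps)$ in every strip between a profile and its double.

\begin{lemma}[Envelopes]\label{lem:env}
Let $c\in\ell^2(\La)$.
\begin{enumerate}
\item For every profile $g$,
\[
 \norm{\min(\abs c,g)\one_{\{t>g\}}}_2^2\le8\eps^2,\qquad
 \norm{(\tilde c-g)_+\one_{\{T<g\}}}_2^2\le8\eps^2 .
\]
\item For every $j\in\Z$, both $\norm{\min(\abs c,t)\one_{\La_j}}_2$ and $\norm{(\tilde c-T)_+\one_{\La_j}}_2$ are at most $2\eps$.
\item Let $m\in\Z$, and let $\Gamma$ be $\{\la:j(\la)\ge m\}$ or $\{\la:j(\la)<m\}$. If $\norm{c\one_\Gamma}_2<2\eps$, then $t=\infty$ on $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\{t>g\}$ is the union of the sets $S_f=\{f>g\}$ over the profiles $f$ in \eqref{eq:t}. Each of them satisfies $\norm{\min(\abs c,g)\one_{S_f}}_2^2\le4\eps^2$. The quotient $f/g$ is a monotone function of the level. The sets $S_f$ with nondecreasing $f/g$ are therefore totally ordered by inclusion. Every finite subset of their union lies in one of them, so the bound $4\eps^2$ also holds on their union. The same applies to the sets with decreasing $f/g$, and adding the two bounds gives the first inequality. For the second, use the sets $\{f<g\}$ with $f$ as in \eqref{eq:T}, on which $(\tilde c-g)_+\le(\tilde c-f)_+$.

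(b) Profiles are constant on $\La_j$. On this set, $t$ is thus an increasing limit of profiles from \eqref{eq:t}, and $T$ is a decreasing limit of profiles from \eqref{eq:T}. The claim follows by monotone convergence.

(c) Put $f_a=(2^{1/2-m}k)^a$. Let $a\to\infty$ in the first case and $a\to-\infty$ in the second. Then $f_a\to\infty$ on $\Gamma$ and $f_a\to0$ elsewhere, so $\norm{\min(\abs c,f_a)}_2\to\norm{c\one_\Gamma}_2<2\eps$. Hence eventually $t\ge f_a$.
\end{proof}

\begin{lemma}[Residual in strips]\label{lem:strip}
For either rule there is a family $\rho$ with $\abs{c-\hat\eta}\le\rho\le\abs c$ such that, for every profile $g$ and every $j\in\Z$,
\begin{equation}\label{eq:strip}
 \norm{\rho\,\one_{\{g<\rho\le2g\}}}_2\le8\eps,\qquad \norm{\rho\,\one_{\La_j}}_2\le4\eps .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q=\{\tilde c>4T\}$. Put $\rho=\abs c$ on $Q$ and $\rho=\min(\abs c,t)$ elsewhere. Outside $Q$ both rules use the threshold $t$, so $\abs{c-\hat\eta}\le\rho\le\abs c$. Lemma~\ref{lem:env}(b) gives $\tilde c\le T+2\eps$. On $Q$ this implies $\tilde c<8\eps/3$, and therefore $\tilde c=\abs c=\rho$ on $Q$.

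Consider the indices with $g<\rho\le2g$. Outside $Q$ they satisfy $t>g$ and $\rho\le2\min(\abs c,g)$. In $Q$ they satisfy $T<g/2$ and $\rho\le2(\tilde c-g/2)$. By Lemma~\ref{lem:env}(a), applied to $g$ and to $g/2$, each group contributes at most $32\eps^2$ to the squared norm. This proves the first bound.

On $Q$ we also have $\rho\le\frac43(\tilde c-T)$. Lemma~\ref{lem:env}(b) therefore yields $\norm{\rho\one_{\La_j}}_2^2\le(4+\frac{64}{9})\eps^2\le16\eps^2$.
\end{proof}

\subsection{Error estimate}

We call $(p,s)\in(0,\infty]\times\R$ \emph{admissible} if $(p,s)\ne(2,-1)$. For the plain rule we require in addition that $p\le2$.

\begin{theorem}[Simultaneous error estimate]\label{thm:main}
Let (B1) and (B2) hold. For all $x\in\X$, all $\delta>0$, all data \eqref{eq:ip} and all admissible $(p,s)$,
\begin{equation}\label{eq:main}
 \norm{\hat\xi-\xi}_{p,s}\le C_{p,s}\;\omega_{p,s}(\xi,\norm\Vo\delta).
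\end{equation}
The constant depends only on $p$ and $s$. One can take $C_{2,0}=43$ and $C_{1,s}=41\cdot2^{\abs{s+1}}$.
\end{theorem}

\begin{proof}
Put $\sigma=s+1$, $N(h)=\norm{k^\sigma h}_p$ and
\[
 \Omega=\sup\{N(h):\abs h\le\abs\eta,\ \norm h_2\le\eps\}.
\]
We have $\norm h_{p,s}=\norm{\kappa^{-\sigma}(\kappa h)}_p$ and $k\le1/\kappa<2k$. It therefore suffices to prove $N(\hat\eta-\eta)\le C\Omega$, which gives \eqref{eq:main} with $C_{p,s}=2^{\abs\sigma}C$. By homogeneity,
\begin{equation}\label{eq:scale}
 \abs h\le m\abs\eta\ \text{ and }\ \norm h_2\le m\eps\quad\Longrightarrow\quad N(h)\le m\Omega .
\end{equation}
For finite $p\ne2$ we use the profile $g=k^{\sigma p/(2-p)}$, for which
\begin{equation}\label{eq:density}
 N(h)^p=\sum_{\la\in\supp h}\bigl(\abs{h_\la}/g_\la\bigr)^{p-2}\abs{h_\la}^2 .
\end{equation}
For $p=\infty$ we put $g=k^{-\sigma}$, so that $N(h)=\norm{h/g}_\infty$.

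\smallskip\noindent\emph{Step 1: Splitting the error.}
Let $z=c-\eta$ and $D=\{\abs z>\abs\eta\}$, and take $\rho$ from Lemma~\ref{lem:strip}. We bound $\abs{\hat\eta-\eta}$ by $\abs\eta+\abs{\hat\eta}$ on $D$ and by $\abs z+\rho$ elsewhere. This gives
\begin{equation}\label{eq:split}
 \abs{\hat\eta-\eta}\le\min(\abs z,\abs\eta)+r+e,\qquad r\coloneqq\rho\one_{\La\setminus D},\quad e\coloneqq\abs{\hat\eta}\one_D .
\end{equation}
By definition, $N(\min(\abs z,\abs\eta))\le\Omega$. Since $\abs c\le2\max(\abs z,\abs\eta)$, we also have
\[
 r\le2\abs\eta,\qquad \norm e_2\le\norm{c\one_D}_2\le2\eps .
\]
Moreover, \eqref{eq:strip} holds with $r$ in place of $\rho$.

\smallskip\noindent\emph{Step 2: The residual $r$.}
All entries of $r$ are at most $4\eps$. For $p=\infty$, applying \eqref{eq:scale} to one entry at a time gives $N(r)\le4\Omega$.

Let $p<\infty$, and write $N(r)^p=\sum_{\supp r}\pi_\la r_\la^2$ with $\pi=k^{\sigma p}r^{p-2}$. Define a number $q$ and a partition $(S_n)_{n\in\Z}$ of $\supp r$ by
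\[
\begin{array}{lll}
 q=2^{2-p},& S_n=\{2^{-n-1}g<r\le2^{-n}g\}&\text{if }p<2,\\[2pt]
 q=4^{\abs\sigma},& S_n=\La_{n\sign\sigma}\cap\supp r&\text{if }p=2,\\[2pt]
 q=2^{p-2},& S_n=\{2^ng<r\le2^{n+1}g\}&\text{if }p>2.
\end{array}
\]
Admissibility ensures $q>1$. In all three cases $q^n\le\pi\le q^{n+1}$ on $S_n$, and $\norm{r\one_{S_n}}_2\le8\eps$ by \eqref{eq:strip}.

If $\norm r_2\le8\eps$, then $N(r)\le8\Omega$ by \eqref{eq:scale}. Otherwise there is a largest integer $n_0$ for which $H=\bigcup_{n\ge n_0}S_n$ satisfies $\norm{r\one_H}_2>8\eps$. By maximality, $\norm{r\one_H}_2^2\le128\eps^2$. Hence
\[
 64\eps^2q^{n_0}\le N(r\one_H)^p\le(12\Omega)^p .
\]
The remaining sets contribute a geometric series,
\[
 N(r\one_{\La\setminus H})^p\le\sum_{n<n_0}64\eps^2q^{n+1}=\frac{q}{q-1}\,64\eps^2q^{n_0}.
\]
In either case,
\begin{equation}\label{eq:r}
 N(r)\le12\Bigl(1+\frac q{q-1}\Bigr)^{1/p}\Omega .
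\end{equation}

\smallskip\noindent\emph{Step 3: The surviving noise $e$.}
We may assume $e\ne0$, which implies $\norm c_2>2\eps$. On $\supp e$ we have $\abs c>t$.

\emph{Case $p<2$.} The function $\alpha\mapsto\norm{\min(\abs c,\alpha g)}_2$ is continuous on $(0,\infty)$, with limits $0$ and $\norm c_2$. Choose $\alpha$ where it equals $2\eps$. Then $t\ge\alpha g$, so $\abs c>\alpha g$ on $\supp e$. By \eqref{eq:density},
\[
 N(e)^p\le N(c\one_{\supp e})^p\le4\alpha^{p-2}\eps^2 .
\]
On the other hand, $\norm{\min(\abs\eta,\alpha g)}_2\ge2\eps-\norm z_2\ge\eps$. So there is $h$ with $0\le h\le\min(\abs\eta,\alpha g)$ and $\norm h_2=\eps$. Again by \eqref{eq:density}, $\Omega^p\ge N(h)^p\ge\alpha^{p-2}\eps^2$. Thus $N(e)\le4^{1/p}\Omega$.

\emph{Case $p=2$.} Fix $\la\in\supp e$ and let $\Gamma=\{\mu:k_\mu^\sigma\ge k_\la^\sigma\}$. Since $\sigma\ne0$ and $t_\la<\infty$, Lemma~\ref{lem:env}(c) shows $\norm{c\one_\Gamma}_2\ge2\eps$. Hence $\norm{\eta\one_\Gamma}_2\ge\eps$. Scaling $\eta\one_\Gamma$ to norm $\eps$ gives $\Omega\ge k_\la^\sigma\eps$. This holds for every $\la\in\supp e$, so $N(e)\le(\Omega/\eps)\norm e_2\le2\Omega$.

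\emph{Case $2<p\le\infty$.} Here the clipped rule is used. We have $\norm{\tilde c}_2>2\eps$, because either $\tilde c=\abs c$ or some entry of $\tilde c$ equals $3\eps$. By continuity there is $\beta>0$ with $\norm{(\tilde c-\beta g)_+}_2=2\eps$, and then $T\le\beta g$. On $D$ we have $\abs c\le2\eps$ and thus $\tilde c=\abs c$. Consequently $e\le4T\le4\beta g$.

Put $\tilde\eta=\min(\abs\eta,3\eps)$ and $S=\{\tilde\eta>\beta g\}$. Then
\[
 \norm{\tilde\eta\one_S}_2>\norm{(\tilde\eta-\beta g)_+}_2\ge2\eps-\norm z_2\ge\eps .
\]
Adding indices of $S$ one at a time, we find a finite $F\subseteq S$ for which $h=\tilde\eta\one_F$ satisfies $\eps^2\le\norm h_2^2\le10\eps^2$. By \eqref{eq:scale}, $N(h)\le4\Omega$. For finite $p$, \eqref{eq:density} gives
\[
 N(e)^p\le4(4\beta)^{p-2}\eps^2\le4^{p-1}N(h)^p .
\]
For $p=\infty$ we have $N(e)\le4\beta\le4N(h)$. In both cases $N(e)\le16\Omega$.

\smallskip\noindent\emph{Step 4: Conclusion.}
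Insert these bounds into \eqref{eq:split}. We use the triangle inequality for $N$ if $p\ge1$, and for $N^p$ if $p<1$. This proves $N(\hat\eta-\eta)\le C\Omega$. For $p=1$ we get $C=1+36+4=41$. For $(p,s)=(2,0)$ we get $C=3+12\sqrt{7/3}$, and $2C<43$.
\end{proof}

\subsection{Convergence analysis}

We now show that both rules are regularization methods. The summability hypothesis of Proposition~\ref{prop:FH} is not needed.

\begin{theorem}[Well-posedness and convergence]\label{thm:well}
Let (B1) and (B2) hold.
\begin{enumerate}
\item \textsc{Existence:} $\Bo_\delta\colon\Y\to\X$ is well defined for every $\delta>0$.
\item \textsc{Stability:} $\Bo_\delta$ is continuous for every $\delta>0$.
\item \textsc{Convergence:} For every $x\in\X$ we have $\norm{\Bo_\delta(y^\delta)-x}\to0$ as $\delta\to0$, uniformly over the data \eqref{eq:ip}. Likewise $\norm{\hat\xi-\xi}_{p,s}\to0$ for every admissible $(p,s)$ with $p<\infty$ and $\norm\xi_{p,s}<\infty$.
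\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $m$ with $\norm{c\one_{\{j(\cdot)\ge m\}}}_2<2\eps$. By Lemma~\ref{lem:env}(c), $\hat\eta$ is supported on the levels below $m$, where $1/\kappa<2^m$. Thus $\hat\xi\in\ell^2(\La)$.

(b) The same $m$ works in a neighborhood of $c$. It is therefore enough to show that $c\mapsto\hat\eta$ is continuous in $\ell^2(\La)$. Since $\abs{\hat\eta}\le\abs c$, and convergent sequences in $\ell^2(\La)$ have uniformly small tails, it suffices to treat one entry at a time.

Let $\Phi_1(c,f)=\min(\abs c,f)$ and $\Phi_2(c,f)=(\tilde c-f)_+$. Both are entrywise $1$-Lipschitz in $c$. For $i=1,2$ define entrywise
\[
 b_i(c)=\sup\{\Phi_i(c,f): f\text{ is a profile and }\norm{\Phi_i(c,f)}_2\le2\eps\}.
\]
Then $b_1=\min(\abs c,t)$ and $b_2=(\tilde c-T)_+$. The plain rule equals $\Soft_{b_1}(c)$, and the clipped rule equals $\Soft_{\max(b_1,4b_2-3\tilde c)}(c)$. So we only need continuity of each $b_i(\cdot)_\la$.

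Let $\norm{c-c'}_2=\nu$ and $\zeta=(4\eps\nu+\nu^2)^{1/2}$. Take a profile $f$ with $\norm{\Phi_i(c,f)}_2\le2\eps$. Then $\norm{\Phi_i(c',f)}_2^2\le4\eps^2+\zeta^2$. Suppose that $\Phi_i(c',f)_\la>\zeta$. Multiplying $f$ by a suitable positive constant lowers this entry by exactly $\zeta$ and raises no other entry. The squared norm then drops by at least $\zeta^2$, so the new profile passes the test for $c'$. Hence
\[
 b_i(c')_\la\ge\Phi_i(c',f)_\la-\zeta\ge\Phi_i(c,f)_\la-\nu-\zeta .
\]
These inequalities are trivial if $\Phi_i(c',f)_\la\le\zeta$. Taking the supremum over $f$ and exchanging $c$ and $c'$ gives $\abs{b_i(c)_\la-b_i(c')_\la}\le\nu+\zeta$.

(c) We have $\omega_{p,s}(\xi,\eps)\le\norm{\min(\abs\xi,\eps/\kappa)}_{p,s}$, which tends to zero by dominated convergence. Now apply Theorem~\ref{thm:main}. The statement in $\X$ follows from the case $(p,s)=(2,0)$, because $\Bo_\delta(y^\delta)-x=\Ub(\hat\xi-\xi)$.
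\end{proof}

\subsection{Convergence rates}

Every bound for the local modulus now gives a rate. None of the smoothness parameters below enters the definition of $\Bo_\delta$.

\begin{theorem}[Convergence rates]\label{thm:rates}
Let (B1), (B2) and \eqref{eq:ip} hold, and let $(p,s)$ be admissible.
\begin{enumerate}
\item If $\kappa_*\coloneqq\inf\{\kappa_\la:\xi_\la\ne0\}>0$, then
\[
 \norm{\Bo_\delta(y^\delta)-x}\le43\,\norm\Ub\,\norm\Vo\,\delta/\kappa_* .
\]
If $\mu>0$ and $\norm{\xi\one_{\{\kappa<\tau\}}}_2\le R\tau^\mu$ for all $\tau>0$, then
\[
 \norm{\Bo_\delta(y^\delta)-x}\le86\,\norm\Ub\,R^{1/(\mu+1)}\eps^{\mu/(\mu+1)} .
\]
\item Let $\norm\xi_{q,r}\le R$. If $\frac1p=\frac{1-\theta}q+\frac\theta2$ and $s=(1-\theta)r-\theta$ with $0<\theta<1$, then
\[
 \norm{\hat\xi-\xi}_{p,s}\le C_{p,s}R^{1-\theta}\eps^\theta .
\]
\item Let $0<q<p<2$ and $w=\kappa^{-(s+1)p/(2-p)}$. If
\begin{equation}\label{eq:weak}
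 \sum_{\la:\,\abs{\eta_\la}>\alpha w_\la}w_\la^2\le(R/\alpha)^q\qquad\text{for all }\alpha>0,
\end{equation}
then
\[
 \norm{\hat\xi-\xi}_{p,s}\le C_{p,s}\Bigl(\frac{2p-q}{p-q}\Bigr)^{1/p}R^{\frac{q(2-p)}{p(2-q)}}\,\eps^{\frac{2(p-q)}{p(2-q)}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to bound the norms of all $h$ with $\abs h\le\abs\xi$ and $\norm{\kappa h}_2\le\eps$.

(a) For every $\tau>0$ we have $\norm h_2\le\norm{\xi\one_{\{\kappa<\tau\}}}_2+\eps/\tau$. Take $\tau=\kappa_*$ and $\tau=(\eps/R)^{1/(\mu+1)}$, respectively.

(b) H\"older's inequality gives $\norm h_{p,s}\le\norm h_{q,r}^{1-\theta}\norm{\kappa h}_2^\theta$.

(c) We have $\norm h_{p,s}^p=\sum_\la w_\la^{2-p}\abs{\kappa_\la h_\la}^p$. Use H\"older's inequality on $\{\abs\eta>\alpha w\}$. On the complement, use $\abs{\kappa h}\le\abs\eta$ and the layer cake formula. This gives
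\[
 \norm h_{p,s}^p\le\eps^p(R/\alpha)^{q(1-p/2)}+\int_0^\alpha p\tau^{p-1}(R/\tau)^q\,\mathrm d\tau .
\]
Choose $\alpha$ with $\eps^2=R^q\alpha^{2-q}$. The right side then equals $\frac{2p-q}{p-q}R^q\alpha^{p-q}$, which yields the claim.
\end{proof}

Part (a) contains the linear rate of \cite{FH} and the H\"older rates of \cite{EFLSH}. Condition \eqref{eq:weak} describes the ball of the weak space $k_q$ of \cite[Definition~6]{MH} for the penalty weights $\kappa w$. Part (c) thus gives, for all power weights at once, rates that \cite{MH} obtains with a separate estimator for each weight. That paper also treats nonlinear operators and more general weights, which we do not consider.

\subsection{Optimality}

For an arbitrary map $\Ro\colon\Y\to\X$, define the worst-case error at $x$ by
\[
 E_{p,s}(\Ro,x,\delta)\coloneqq\sup\{\norm{\Uo^*(\Ro(y)-x)}_{p,s}:\norm{y-\Ao x}\le\delta\}.
\]
For $(p,s)=(2,0)$ this is equivalent to the worst-case error in $\X$. We use the following conditions on the frame.

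\begin{framed}
\begin{enumerate}[label=(B\arabic*),leftmargin=3em,start=3]
\item $\gamma\coloneqq\inf_\la\abs{\langle\bar u_\la,u_\la\rangle}>0$.
\item There is $L>0$ with $\norm{\Ao\Ub h}\le L\norm{\kappa h}_2$ for all finitely supported $h$.
\item There is $G>0$ with $\norm{\Uo^*\Ub h}_{p,s}\le G\norm h_{p,s}$ for all $h\in\ell^2(\La)$.
\end{enumerate}
\end{framed}

By \eqref{eq:dfd} and the frame property of $(v_\la)_\la$, the quantity $\norm{\Ao\Ub h}$ is equivalent to $\norm{\kappa\,\Uo^*\Ub h}_2$. If $(u_\la)_\la$ is a Riesz basis, then $\Uo^*\Ub$ is the identity and all three conditions hold.

The conditions also allow redundancy. Condition (B3) holds for the canonical dual whenever $\inf_\la\norm{u_\la}>0$. Condition (B4) holds if $\langle\bar u_\la,u_\mu\rangle$ vanishes once the levels of $\la$ and $\mu$ differ by more than a fixed number. Condition (B5) is automatic for $(p,s)=(2,0)$.

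For a Riesz basis, we call $\Ro$ a \emph{shrinkage rule} if $\kappa\abs{\Uo^*\Ro(y)}\le\abs{\Vo^*y}$ for all $y$. This inequality is satisfied by $\Bo_\delta$, by \eqref{eq:FH}, by the cut-off and Tikhonov filters, and by the nonlinear filters of \cite{EH}, each with any parameter choice.

For a general frame and $K\ge1$, we call $\mathcal M\subseteq\X$ \emph{$K$-solid} if $x\in\mathcal M$ and $\abs h\le\abs{\Uo^*x}$ imply $K^{-1}\Ub h\in\mathcal M$. For example, the ball $\{x:\norm{\Uo^*x}_{q,r}\le R\}$ is $K$-solid for some $K$ if (B5) holds for $(q,r)$.

\begin{theorem}[Instance and minimax optimality]\label{thm:opt}
Let $(p,s)$ be admissible, let (B1)--(B5) hold, and put $C'=G\,C_{p,s}\max(1,L\norm\Vo)$. Let $\delta>0$.
\begin{enumerate}
\item If $(u_\la)_\la$ is a Riesz basis, then for every $x\in\X$ and every shrinkage rule $\Ro$,
\[
 E_{p,s}(\Bo_\delta,x,\delta)\le C'\,\omega_{p,s}(\xi,\delta/L)\le C'\,E_{p,s}(\Ro,x,\delta).
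\]
\item For every $K$-solid set $\mathcal M$ and every map $\Ro\colon\Y\to\X$,
\[
 \sup_{x\in\mathcal M}E_{p,s}(\Bo_\delta,x,\delta)\le\frac{4^{1/p}KC'}{\gamma}\,\sup_{x\in\mathcal M}E_{p,s}(\Ro,x,\delta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Uo^*(\Bo_\delta(y^\delta)-x)=\Uo^*\Ub(\hat\xi-\xi)$. Theorem~\ref{thm:main}, (B5) and the scaling of the modulus give the first inequality in (a), without the basis assumption. For the lower bounds, fix $x$ and a finitely supported $h$ with $\abs h\le\abs\xi$ and $\norm{\kappa h}_2\le\delta/L$.

(a) Changing phases, we may assume $\abs{\xi-h}=\abs\xi-\abs h$. By (B4), $y=\Ao(x-\Ub h)$ satisfies $\norm{y-\Ao x}\le\delta$. Since $\Vo^*y=\kappa(\xi-h)$, the shrinkage property gives $\abs{\Uo^*\Ro(y)}\le\abs\xi-\abs h$. Hence $\abs{\Uo^*\Ro(y)-\xi}\ge\abs h$. Take the supremum over $h$.

(b) We combine the classical two-point argument with random signs. Let $x\in\mathcal M$, and let $\chi$ be a family of independent uniform signs. Given all other signs, the entry $(\Uo^*\Ub(\chi h))_\la$ has the form $a+\chi_\la b$ with $\abs b\ge\gamma\abs{h_\la}$. Its modulus is therefore at least $\gamma\abs{h_\la}$ with probability at least $1/2$. For $p<\infty$ we take expectations of $p$-th powers, and for $p=\infty$ we look at an index where $\norm h_{\infty,s}$ is attained. This gives signs with
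\[
 \norm{\Uo^*\Ub(\chi h)}_{p,s}\ge2^{-1/p}\gamma\norm h_{p,s}.
\]
The elements $x_\pm=\pm K^{-1}\Ub(\chi h)$ lie in $\mathcal M$. By (B4), both are compatible with the data $y=0$. Entrywise, $\abs{\Uo^*x_+}\le\max_\pm\abs{\Uo^*(\Ro(0)-x_\pm)}$. Hence
\[
 \max_\pm E_{p,s}(\Ro,x_\pm,\delta)\ge2^{-1/p}\norm{\Uo^*x_+}_{p,s}\ge4^{-1/p}K^{-1}\gamma\norm h_{p,s}.
\]
Take the supremum over $h$ and $x\in\mathcal M$.
\end{proof}

For Riesz bases, part (a) with $\Ro=\Bo_\delta$ shows that the local modulus is the exact order of the worst-case error at every $x$. Since $\omega_{2,0}(\xi,\eps)\ge\min(\abs{\xi_\la},\eps/\kappa_\la)$ for each $\la$, the condition $\kappa_*>0$ is then also necessary for the linear rate in $\X$.

\subsection{Limits of simultaneous optimality}

Finally, we show that the data norm has to be excluded from Theorem~\ref{thm:main}. The same construction shows that the theorem cannot be extended to all Besov norms $b^r_{p,q}$. For the model operator, let
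\[
 \norm h_*\coloneqq\Bigl(\sum_j\norm{h\one_{\La_j}}_1^2\Bigr)^{1/2},
\]
and let $\omega_*$ be the local modulus defined with this norm.

\begin{theorem}[Sharpness of the scale]\label{thm:limit}
Let $\Ao$ be as in Example~\ref{ex:model} and let $\delta>0$. Suppose that a map $\Ro\colon\Y\to\X$ satisfies, for some $C>0$,
\begin{equation}\label{eq:hyp}
 E_{1,s}(\Ro,x,\delta)\le C\,\omega_{1,s}(x,\delta)\qquad\text{for all }x\in\X,\ s\in[0,1].
\end{equation}
Then for every integer $n\ge1$ there is a finitely supported $x\ne0$ such that $\hat x=\Ro(\Ao x)$ satisfies
\[
 \norm{\Ao\hat x-\Ao x}\ge\frac{\sqrt n}2\,\delta\ge\frac{\sqrt n}2\,\omega_{2,-1}(x,\delta),
 \qquad
 \norm{\hat x-x}_*\ge\frac{\sqrt n}2\,\omega_*(x,\delta).
\]
\end{theorem}

\begin{proof}
We build $x$ from $n$ blocks. Each block could be pure noise, and each is dominant in one of the norms in \eqref{eq:hyp}.

Choose an integer $M\ge1$ with $Cn2^{n-M}\le1/2$. Put $P=4^{Mn^2}$ and $J=(2Mn+1)P$. For $i=1,\dots,n$, let $I_i$ consist of the $m_i=4^{M(n^2-i^2)}$ consecutive integers starting at $J+2MiP$. Since $m_i\le P$, these sets are disjoint and contained in $[J,2J]$.

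On each level $j\in I_i$ select $4^{2J-j}\le16^j$ indices, and let $B_i$ be the set of all these indices. Let $x^{(i)}$ equal $\delta m_i^{-1/2}4^{j-J}$ on $B_i\cap\La_j$ and vanish outside $B_i$. Then
\[
 \norm{\Ao x^{(i)}}=\delta,\qquad\norm{x^{(i)}}_1=4^J\delta\sqrt{m_i}.
\]
Put $x=\sum_ix^{(i)}$ and $B=\bigcup_iB_i$. The Cauchy--Schwarz inequality on each level gives
\begin{equation}\label{eq:star}
 \norm{h\one_B}_*\le4^J\norm{\Ao h}\qquad(h\in\X).
\end{equation}
In particular, $\omega_*(x,\delta)\le4^J\delta$.

Fix $l\in\{1,\dots,n\}$ and put $s=l/P\in[0,1]$. On $B_i$, the weight $\kappa^{-s}$ lies between $w_i\coloneqq2^{lJ/P+2Mil}$ and $2^nw_i$. The choice of $m_i$ gives
\[
 w_i\norm{x^{(i)}}_1=2^{-M(i-l)^2}\,w_l\norm{x^{(l)}}_1 .
\]
The data $\Ao x$ are compatible with the solution $x-x^{(l)}$, which vanishes on $B_l$. Hence \eqref{eq:hyp} yields
\[
 w_l\norm{\hat x\one_{B_l}}_1\le C\norm{x-x^{(l)}}_{1,s}\le Cn2^{n-M}w_l\norm{x^{(l)}}_1\le\tfrac12w_l\norm{x^{(l)}}_1 .
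\]
Thus $\norm{(\hat x-x)\one_{B_l}}_1\ge\frac124^J\delta\sqrt{m_l}$. Since $B_l$ meets $m_l$ levels, the Cauchy--Schwarz inequality gives $\norm{(\hat x-x)\one_{B_l}}_*\ge\frac124^J\delta$.

Different blocks occupy different levels. Therefore $\norm{(\hat x-x)\one_B}_*\ge\frac12\sqrt n\,4^J\delta$, and both claims follow from \eqref{eq:star}.
\end{proof}

Envelope thresholding satisfies \eqref{eq:hyp} with $C=164$. By Theorem~\ref{thm:limit}, no method whose residual is always bounded by a fixed multiple of $\delta$ can do so, with any constant. In particular, the estimate \eqref{eq:main} cannot be reached by variational regularization with the usual discrepancy principle, however the penalty is chosen.

\section{Conclusion}

With thresholds given by the envelope of the discrepancy choices for all power weights, DFD thresholding remains a direct and stable method and converges for every solution. Its error is controlled by the local modulus in a two-parameter scale of norms, which contains the linear rate of Frikel and Haltmeier as a special case. The estimate is optimal at every solution among shrinkage rules for Riesz bases. Under (B3)--(B5), it is also optimal on solid sets among all methods. In general, neither the data norm nor the full three-parameter Besov scale can be added.

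The method requires the noise level, and we have not tried to optimize the constants. The upper bounds hold for every DFD, but we do not claim optimality for frames that violate (B3)--(B5).

\end{document}
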